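\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}

\title{Rigidity of the Square of an Angle:\\ A Classification of Regular Variances for\\ Changepoint Detection in Bivariate Angular Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variance, a mean and a Mahalanobis distance for angular data all depend on a choice of the ``square of an angle''. The known intrinsic choices have defects: the mean can split into separated values, or the sample mean can converge more slowly than $n^{-1/2}$. We determine all smooth choices that avoid both defects, on all closed surfaces, without assuming any invariance or any embedding. They exist only on the sphere, the torus and the projective plane. Up to a change of coordinates, each is a classical cosine loss with a weight from an explicit finite-dimensional family. For every other square, some smooth positive density either has a slowly converging sample mean or makes a Mahalanobis-type changepoint statistic diverge, with positive probability, when there is no change. A Riemannian metric comes from at most one regular square, and for the curved torus this square is the squared chord in $\R^3$. Regular squares satisfy an exact variance decomposition and give changepoint tests whose level holds for every distribution and sample size. For invariant monotone squares we prove rigidity in all dimensions, assuming only Lipschitz continuity.
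\end{abstract}

\section{Introduction}

Pairs of angles, such as wind and wave directions or latitude and longitude, take values on a closed surface. Their analysis starts from a substitute for the squared difference $(x-y)^2$. This choice determines a variance, a mean that minimizes it, and a Mahalanobis distance between means. The classical choice is one minus the cosine (Mardia and Jupp, 2000). The usual intrinsic choice is the squared geodesic distance (Bhattacharya and Patrangenaru, 2005).

Many changepoint methods depend on the same choice. The contrast of Loizidou et al.\ (2026) for circular data comes from the cosine loss. Dubey and M\"uller (2020) use a squared metric and assume that the mean is unique. Biswas, Banerjee and Laha (2024) build a new ``square of an angle'' from areas on the curved torus and the sphere, so that the variance reflects the curvature. They derive a dispersion matrix and changepoint tests from it, and they observe that it lacks the Euclidean variance decomposition. Their work raises a general question: among all possible squares, which ones support nonparametric inference?

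Earlier results treat one square at a time. For the geodesic square, a unique mean can be \emph{smeary}, meaning that the sample mean converges more slowly than $n^{-1/2}$. This occurs on the circle (Hotz and Huckemann, 2015) and on spheres (Eltzner and Huckemann, 2019; Pal, 2026). Smeariness also occurs for a loss derived from the heat kernel (Eltzner et al., 2023). Non-uniqueness of geodesic means is studied by Huckemann and Lytchak (2026). These results leave open whether a better designed square could remove the defects.

\medskip
\textbf{Our contribution:} We answer this question for smooth squares on closed surfaces. We call a square \emph{regular} if, for every smooth positive density, the set of means is connected and the sample mean approaches it at the rate $n^{-1/2}$.
\begin{enumerate}
\item We list all regular squares (Theorem-\ref{main}). They exist only on the sphere, the torus and the projective plane, which are the sample spaces of spherical, toroidal and axial data.
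\item The same list results if connectedness is replaced by boundedness of a Mahalanobis-type changepoint statistic under the null hypothesis.
\item The intrinsic geometry determines at most one regular square. For the curved torus and the round sphere it is the squared chord (Corollary-\ref{unique}).
\item Regular squares have an exact variance decomposition. They give a consistent test with a critical value valid for all distributions (Lemma-\ref{huygens} and Lemma-\ref{test}).
\item On spheres and tori of any dimension, every invariant monotone Lipschitz square other than a cosine loss has smeary means (Theorem-\ref{invariant}). This covers the area-based square on the torus.
\end{enumerate}

\textbf{Relation to tight surfaces:} The closest earlier result is geometric. Banchoff (1970), building on Kuiper (1962), classified the smooth closed surfaces in Euclidean space that no sphere cuts into more than two pieces. Up to M\"obius transformations they are round spheres, cyclides of Dupin and Veronese surfaces. That theory starts from an embedding and uses a whole finite-dimensional vector space of functions. Here the functions may span an infinite-dimensional space, and the hypotheses concern only their \emph{positive} mixtures. Connectedness alone then no longer suffices (Remark-\ref{both}), and the main task is to prove that the span is finite-dimensional.

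We borrow three ideas from that literature (see Cecil and Ryan, 1985). Lemma-\ref{shape} adapts Kuiper's arguments on top-sets and second-order jets. The last step for the torus is the classical argument with two families of curvature spheres (Pinkall, 1985). The projective case parallels Segre's characterization of the Veronese surface (see Little and Pohl, 1971).

Section-\ref{geometry} introduces squares and Section-\ref{variance} their variances. Section-\ref{change} treats the changepoint statistic. The classification is proved in Section-\ref{theory}, invariant squares are treated in Section-\ref{anydim}, and Section-\ref{conclusion} concludes.

\section{Squares and their intrinsic geometry}\label{geometry}

Until Section-\ref{anydim}, $M$ is a compact connected smooth surface without boundary. The letters $c$ and $C$ denote positive constants.

\begin{definition}
A \emph{square} on $M$ is a smooth symmetric function $L:M\times M\to[0,\infty)$ that vanishes exactly on the diagonal, such that $L_x=L(x,\cdot)$ has a positive definite Hessian at $x$. Its \emph{metric} is $g_x=\frac12\Hess L_x(x)$.
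\end{definition}

We write $d$ for the distance of $g$. By compactness, $c\,d^2\le L\le C\,d^2$.

\subsection{The model squares}

Consider the following losses $L_0$ and function spaces $W_0$. Points of $\mathbb S^2$ and $\R P^2$ are represented by unit vectors, and $\kappa_1,\kappa_2>0$.
\begin{center}\small
\begin{tabular}{lll}
\hline
$M$ & $L_0$ & $W_0$\\ \hline
$\mathbb S^2$ & $1-x\cdot y$ & affine functions\\
$\mathbb T^2$ & $\kappa_1\{1-\cos(\phi-\phi')\}+\kappa_2\{1-\cos(\theta-\theta')\}$ & span of $1,\cos\phi,\sin\phi,\cos\theta,\sin\theta$\\
$\R P^2$ & $1-(x\cdot y)^2$ & quadratic forms\\ \hline
\end{tabular}
\end{center}

\begin{definition}
A \emph{model square} is a square that, after a diffeomorphism, has the form
\begin{equation}\label{model}
L(x,y)=\frac{L_0(x,y)}{w(x)\,w(y)},\qquad w\in W_0,\quad w>0 .
\end{equation}
\end{definition}

\subsection{The curved torus}\label{curved}

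Let $0<r<R$ and $\varrho=R+r\cos\theta$, and let $X=(\varrho\cos\phi,\varrho\sin\phi,r\sin\theta)$ parametrize the curved torus. Define a new angle $\vartheta$ by $\tan(\vartheta/2)=\sqrt{(R-r)/(R+r)}\,\tan(\theta/2)$. Then $1/\varrho=(R-r\cos\vartheta)/(R^2-r^2)$ and
\[
\|X-X'\|^2=2\varrho\varrho'\Big[1-\cos(\phi-\phi')+\frac{r^2}{R^2-r^2}\{1-\cos(\vartheta-\vartheta')\}\Big].
\]
The squared chord is therefore a model square with $w=1/\varrho$. Its metric is the first fundamental form $\varrho^2d\phi^2+r^2d\theta^2$.

\section{Curved variance}\label{variance}

For a probability measure $P$ on $M$, put
\[
F_P(y)=\int L(x,y)\,P(dx),\qquad \operatorname{CVar}(P)=\min F_P .
\]
We write $\Gamma(F)$ for the set of minimizers of a function $F$. The points of $\Gamma(F_P)$ are the \emph{means} of $P$. For observations $X_1,\dots,X_n$, the \emph{sample means} are the minimizers of $\widehat F_n=n^{-1}\sum_iL_{X_i}$.

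No square gives every law a unique mean. Otherwise the mean would retract the convex set of laws continuously onto $M$, which is not contractible (compare Eckmann, 1954). We therefore ask only for connectedness.

\begin{definition}
A square is \emph{regular} if the following hold for every $P$ with a smooth positive density.
\begin{itemize}
\item[(R1)] The set $\Gamma(F_P)$ is connected.
\item[(R2)] For i.i.d.\ observations from $P$, the largest distance $r_n$ from a sample mean to $\Gamma(F_P)$ satisfies $E\,r_n=O(n^{-1/2})$.
\end{itemize}
\end{definition}

The constant in (R2) may depend on $P$.

\begin{lemma}[Variance decomposition]\label{huygens}
Let $L$ be a model square, $P$ any probability measure and $\mu\in\Gamma(F_P)$. Let $\lambda_1\le\lambda_2$ be the eigenvalues of $\frac12\Hess F_P(\mu)$ relative to $g$. There are functions $\ell_1,\ell_2\ge0$ with $\ell_1+\ell_2=L_\mu$ such that
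\begin{equation}\label{decomp}
F_P(y)=\operatorname{CVar}(P)+\lambda_1\ell_1(y)+\lambda_2\ell_2(y)\quad\text{for all }y\in M.
\end{equation}
Moreover, (R1) and (R2) hold for $P$, and the mean is unique exactly when $\lambda_1>0$. For every law $Q$ and every $\mu'\in\Gamma(F_Q)$,
\begin{equation}\label{stable}
\lambda_1\,d(\mu,\mu')\le C\,\|F_P-F_Q\|_{C^1},
\end{equation}
where $C$ depends only on $L$.
\end{lemma}

\begin{proof}
The function $w\,(F_P-F_P(\mu))$ belongs to $W_0$, and its value and differential vanish at $\mu$. It therefore has the following form.
\begin{itemize}
\item On $\mathbb S^2$ it is a multiple of $1-\mu\cdot y$.
\item On $\mathbb T^2$ it is a linear combination of the two summands of $L_0(\mu,\cdot)$.
\item On $\R P^2$ it is a linear combination of $(e_1\cdot y)^2$ and $(e_2\cdot y)^2$, for some orthonormal basis $\mu,e_1,e_2$. These two functions add up to $L_0(\mu,y)$.
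\end{itemize}
Dividing the summands by $w(\mu)w(y)$ defines $\ell_1$ and $\ell_2$; on the sphere take both equal to $L_\mu/2$. Comparing Hessians at $\mu$ identifies the coefficients and gives Equation-\ref{decomp}.

Hence $\Gamma=\Gamma(F_P)$ is a point if $\lambda_1>0$, a coordinate circle or a projective line if $\lambda_1=0<\lambda_2$, and $M$ if $\lambda_2=0$. In each case $F_P-\min F_P\ge c_P\,d(\cdot,\Gamma)^2$. For any $y\in\Gamma$,
\[
F_P(\mu')-F_P(y)\le (F_P-F_Q)(\mu')-(F_P-F_Q)(y)\le\|F_P-F_Q\|_{C^1}\,d(y,\mu').
\]
Taking $y=\mu$ and using $F_P(\mu')-F_P(\mu)\ge\lambda_1L(\mu,\mu')$ gives Equation-\ref{stable}. Taking $Q$ to be the empirical law and $y$ nearest to $\mu'$ gives $c_Pr_n\le\|\widehat F_n-F_P\|_{C^1}$. The $L_{X_i}$ are bounded vectors in the finite-dimensional space $W_0/w$, so (R2) follows.
\end{proof}

\section{Change in mean direction}\label{change}

Let $X_1,\dots,X_n$ be independent. Under $H_0$ they have a common law. Under $H_1$ they have law $P$ up to time $k^*$ and a law $Q$ with a different mean afterwards.

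Let $\widehat\mu_{i:j}$ be a measurable choice of sample mean of $X_i,\dots,X_j$. Let $\widehat\lambda_{i:j}$ be the smallest eigenvalue, relative to $g$, of half the Hessian of the corresponding sample function at $\widehat\mu_{i:j}$. For any square, define
\begin{equation}
T_n=\max_{1\le k<n}\frac{k(n-k)}{n^{3/2}}\;\widehat\lambda_{1:n}\;d(\widehat\mu_{1:k},\widehat\mu_{k+1:n}).
\end{equation}
The dispersion matrix of a sample mean is $H^{-1}\Sigma H^{-1}$, where $H$ is the Hessian and $\Sigma$ is the covariance of the bounded gradient of the loss. The Mahalanobis length of a displacement is thus at least a constant times its length times the smallest eigenvalue of $H$. In this sense $T_n$ is a conservative Mahalanobis statistic with pooled dispersion. We write $T_n^*$ for the version in which $\widehat\lambda_{1:n}$ is replaced by $\max(\widehat\lambda_{1:k},\widehat\lambda_{k+1:n})$.

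\begin{lemma}\label{test}
Let $L$ be a model square. Under $H_0$, for every law, every $n$ and every $t>0$,
\[
\mathbb P\{\max(T_n,T_n^*)>t\}\le Ce^{-ct^2},
\]
with constants depending only on $L$. Under $H_1$, if $P$ and $Q$ have unique and distinct means and $k^*/n\to u\in(0,1)$, then $T_n^*\to\infty$ in probability.
\end{lemma}

\begin{proof}
Apply Equation-\ref{stable} to the empirical laws, passing through $\widehat\mu_{1:n}$ in the case of $T_n$. Both statistics are then at most $Cn^{-1/2}\max_k\|\sum_{i\le k}(L_{X_i}-\widehat F_n)\|_{C^1}$. Hoeffding's maximal inequality in each coordinate of $W_0/w$ gives the tail bound. Under $H_1$ take $k=k^*$. The two sample means converge to distinct points, and the eigenvalues have positive limits by Lemma-\ref{huygens}.
\end{proof}

\begin{rmk}
The toroidal statistic of Biswas et al.\ (2024) is a studentized CUSUM of a linear combination of three functions, each unchanged by $(\phi,\theta)\mapsto(-\phi,-\theta)$. If a smooth positive density changes to its image under this map, the resulting triples are still i.i.d., so the statistic is bounded in probability. Its consistency therefore needs the additional assumption that the mean of the score changes.
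\end{rmk}

\section{Theoretical guarantees}\label{theory}

\begin{thm}[Classification of regular squares]\label{main}
For a square $L$ on a closed connected surface, the following are equivalent.
\begin{itemize}
\item[(a)] $L$ is regular.
\item[(b)] For i.i.d.\ observations from every smooth positive density, (R2) holds and $T_n$ is bounded in probability.
\item[(c)] $L$ is a model square. In particular, $M$ is a sphere, a torus or a projective plane.
\end{itemize}
\end{thm}

By Lemma-\ref{huygens} and Lemma-\ref{test}, (c) implies (a) and (b). In Sections-\ref{cone} to \ref{projective} we assume (a) or (b) and prove (c). We first show that every set of means is a point, a circle or all of $M$. The way these circles meet then determines both the surface and the square.

\subsection{The cone of variance functions}\label{cone}

Let $V$ be the vector space of functions $a+\int L_x\,h(x)\,dx$, with $a\in\R$ and $h$ smooth. Let $\K\subset V$ consist of those that can be written with $h>0$. Up to a positive factor and an additive constant, the members of $\K$ are the functions $F_P$ of smooth positive densities.

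The set $\K$ is a convex cone, and it meets every finite-dimensional affine subspace of $V$ in a relatively open set. Every $L_z$ is a $C^\infty$ limit of members of $\K$.

\begin{lemma}\label{basic}
Fix $x\in M$. The differentials at $x$ of the members of $\K$ fill $T_x^*M$. There is $q_x\in\K$ whose only minimizer is $x$, with positive definite Hessian there. There is also a member of $\K$ for which $x$ is a critical point but not a minimizer.
\end{lemma}

\begin{proof}
Put $\sigma(z)=dL_z(x)$. Differentiating the identity $dL_z(z)=0$ shows that $\sigma$ has the invertible derivative $-2g_x$ at $z=x$. So its image contains a neighbourhood of $0$. The differentials of $\K$ at $x$ form a convex cone whose closure contains this neighbourhood, and the first claim follows.

A map from a closed surface to a plane has degree zero modulo 2. Hence $\sigma$ has a second zero $z\ne x$. Approximate $L_x$ and $L_z$ by members of $\K$, and cancel their small differentials at $x$ by adding small members of $\K$. This gives the two required functions.
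\end{proof}

We use two standard facts. The first is a \emph{selection principle}. Suppose that $\varepsilon_n\downarrow0$ and that continuous functions $f_n$ converge uniformly to $f$. Then every limit point of minimizers of $F+\varepsilon_nf_n$ on a compact set minimizes $f$ among the minimizers of $F$ on that set.

The second is the central limit theorem in the Sobolev space $H^4(M)\subset C^2(M)$. It gives
\[
G_n=\sqrt n\,(\widehat F_n-F_P)\Longrightarrow G,
\]
where $G$ is centred Gaussian. If $P$ has a positive density, the support of $G$ is the closed linear span of $\{L_z-F_P:z\in M\}$. By Skorokhod's representation we may assume almost sure convergence.

\begin{lemma}\label{global}
If $F\in\K$, $dF(x)=0$ and $\Hess F(x)$ is positive semidefinite, then $x\in\Gamma(F)$.
\end{lemma}

\begin{proof}
Suppose not. The set of $t\ge0$ for which $x$ minimizes $F+tq_x$ is a half-line $[t^*,\infty)$ with $t^*>0$. The function $F+t^*q_x$ has a positive definite Hessian at $x$. It has another minimizer, since otherwise $t^*$ could be decreased. So there is a smooth positive density with
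\[
\Gamma(F_P)=\{x\}\cup\Gamma',\qquad \Hess F_P(x)\text{ positive definite},
\]
where $\Gamma'$ is compact, nonempty and does not contain $x$. This contradicts (R1).

It also contradicts (b). Let $G'$ and $G''$ be the independent Gaussian limits for the two halves of the sample. The pooled limit is $(G'+G'')/\sqrt2$. With positive probability, $(G',G'')$ lies in any given neighbourhood of $(-f,2f)$, where $f=L_x-F_P$. If this neighbourhood is small, the selection principle shows that the mean of the first half approaches $\Gamma'$, while the mean of the second half and the pooled mean approach $x$. Thus
\begin{equation}\label{false}
\liminf_{n\to\infty}\mathbb P(T_n\ge c\sqrt n)>0 . \qedhere
\end{equation}
\end{proof}

\subsection{The shape of a set of means}

Call a smooth simple closed curve a \emph{circle} if it has a regular parameter $t\in\R/2\pi\mathbb Z$ in which the restrictions of the members of $V$ are exactly the functions $b_0+b_1\cos t+b_2\sin t$. A member of $V$ that vanishes on an arc of a circle vanishes on the whole circle.

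\begin{lemma}\label{shape}
Let $F\in\K$ and $\Gamma=\Gamma(F)$. Then $\Gamma$ is a point, or $\Gamma$ is a circle, or $\Hess F$ vanishes everywhere on $\Gamma$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{tpp}
\Gamma\cap\{f\le a\}\ \text{ is connected for all $a\in\R$ and all $f$ in the uniform closure of $V$.}
\end{equation}
Suppose that this set splits into disjoint nonempty compact sets $A$ and $B$. We may assume that $f(b)\le\min_Af$ for some $b\in B$. Choose an open set $U\supset A$ with $\overline U\cap B=\emptyset$, so that $f>a$ on $\Gamma\cap\partial U$. Add a small positive multiple of $L_b$ to $f$ and approximate the sum. This gives a new $f\in V$ with
\[
f(b)<\min_{\Gamma\cap\overline U}f<\inf_{\Gamma\cap\partial U}f .
\]
For small $\varepsilon>0$ we have $F+\varepsilon f\in\K$. By the selection principle, its minimizer over $\overline U$ lies in $U$, and its value there exceeds its value at $b$. This contradicts Lemma-\ref{global} and proves Equation-\ref{tpp}. In particular, $\Gamma$ is connected.

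Now suppose that $\Gamma$ is not a point and that $\Hess F(x)\ne0$ for some $x\in\Gamma$. By the implicit function theorem, $\Gamma$ is contained near $x$ in a smooth curve. Let $f\in V$ vanish at $x$ together with its first two derivatives along this curve. For every $s\in\R$, the point $x$ is isolated in $\Gamma\cap\{L_x+sf\le0\}$, so this set equals $\{x\}$ by Equation-\ref{tpp}. Letting $s\to\pm\infty$ gives $f=0$ on $\Gamma$. Hence $W=V|_\Gamma$ has dimension at most 3, and it contains every $L_z|_\Gamma$.

For three distinct points of $\Gamma$, the matrix $(L(y_i,y_j))$ has determinant
\[
2L(y_1,y_2)L(y_1,y_3)L(y_2,y_3)>0 .
\]
So $W$ has a basis $1,f_1,f_2$, and on $\Gamma\times\Gamma$ the function $L$ is a nondegenerate symmetric bilinear form in the vectors $(1,f_1,f_2)$. Since $L$ vanishes exactly on the diagonal, $(f_1,f_2)$ maps $\Gamma$ injectively into a nondegenerate conic. The image is compact and connected, so it is an arc or a whole ellipse. An arc is impossible: for an interior point $y$ and small $\eta>0$, the set $\Gamma\cap\{-L_y\le-\eta\}$ would be disconnected.

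After a change of basis, $f_1=\cos t$ and $f_2=\sin t$ on $\Gamma$. Members of $V$ provide local coordinates on $M$ by Lemma-\ref{basic}, and they are smooth functions of $t$. Hence $t$ is a smooth regular parameter.
\end{proof}

The next lemma is the only place where (R2) is used.

\begin{lemma}\label{bott}
For $F\in\K$, exactly one of the following holds:
\begin{itemize}
\item[(i)] $\Gamma(F)$ is a point, at which $\Hess F$ is positive definite;
\item[(ii)] $\Gamma(F)$ is a circle, along which $\Hess F$ has rank one;
\item[(iii)] $F$ is constant.
\end{itemize}
\end{lemma}

\begin{proof}
We may take $F=F_P$. Put $\Gamma=\Gamma(F)$ and $\rho=\liminf\sqrt n\,r_n$. By (R2) and Fatou's lemma, $E\rho<\infty$. A sample mean satisfies $\nabla F=-n^{-1/2}\nabla G_n$. Expand $\nabla F$ about the nearest point of $\Gamma$ and pass to a subsequence. Almost surely, this gives a minimizer $Y$ of $G$ on $\Gamma$ and a tangent vector $v$ at $Y$ with
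\begin{equation}\label{limit}
\nabla G(Y)=-\Hess F(Y)\,v,\qquad |v|=\rho .
\end{equation}
We consider the three cases of Lemma-\ref{shape}.

\emph{Case-1: $\Gamma=\{x\}$.} The vector $\nabla G(x)$ is a nondegenerate Gaussian by Lemma-\ref{basic}. Equation-\ref{limit} forces $\Hess F(x)$ to be invertible.

\emph{Case-2: $\Gamma$ is a circle.} The tangent of $\Gamma$ lies in the kernel of $\Hess F$. Suppose that $\Hess F$ vanishes at the point $x$ with parameter $t=0$. Its trace is smooth and nonnegative on $\Gamma$, so $\|\Hess F\|\le Ct^2$ along $\Gamma$.

Write $G=b_0+b_1\cos t+b_2\sin t$ on $\Gamma$, and let $b_3$ be the normal derivative of $G$ at $x$. The pair $(b_2,b_3)$ represents $dG(x)$, and the element $L_x-F$ of the support of $G$ has $b_1\ne0$ and $b_2=b_3=0$. So $(b_1,b_2,b_3)$ is a nondegenerate Gaussian vector. Decompose $G$ as a linear function of this vector plus an independent remainder $G^\circ$. For a fixed large $C$ and small $s>0$, the event
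\[
-2\le b_1\le-1,\qquad |b_2|\le s,\qquad 1\le b_3\le2,\qquad \|G^\circ\|_{C^2}\le C
\]
has probability at least $cs$. On this event $Y$ has parameter $|t|\le s$ and $|\nabla G(Y)|\ge1/2$. Equation-\ref{limit} gives $\rho\ge c/s^2$ there. Thus $E\rho\ge c/s$ for all small $s$, a contradiction.

\emph{Case-3: $\Hess F=0$ on $\Gamma$.} Suppose that $\Gamma\ne M$, and choose $z\notin\Gamma$ very close to $\Gamma$. The minimizers of $L_z$ on $\Gamma$ lie in a small punctured neighbourhood of $z$, where $\nabla L_z\neq0$. So $L_z-F$ has no critical point among its minimizers on $\Gamma$. This property is open in $C^1$, so $G$ has it with positive probability. That contradicts Equation-\ref{limit}.
\end{proof}

We call the circles in (ii) \emph{mean circles}. The tangent of a mean circle $\Gamma(F)$ is the kernel of $\Hess F$. For $x\in M$ define
\begin{align*}
E_x&=\{\Hess f(x):f\in V,\ df(x)=0\},\\
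\mathcal H_x&=\{\Hess F(x):F\in\K,\ dF(x)=0\}.
\end{align*}
Then $\mathcal H_x$ is an open convex cone in the vector space $E_x$. The 2-jets at $x$ of the members of $V$ form a space of dimension $3+\nu(x)$, where $\nu(x)=\dim E_x$. This space contains the 2-jet of $L_x$, so $g_x\in E_x$ and $\nu(x)\in\{1,2,3\}$.

\begin{lemma}\label{circles}
\begin{itemize}
\item[(a)] Two distinct mean circles are disjoint, or cross transversally at exactly one point.
\item[(b)] Let $\Gamma(F)$ be a mean circle, and fix a thin tubular neighbourhood of it. If $F'\in\K$ is $C^2$-close to $F$ and $\Gamma(F')$ is a mean circle, then $\Gamma(F')$ is a section of the tube. It is $C^1$-close to $\Gamma(F)$ and depends continuously on $F'$.
\item[(c)] If $\K$ contains a constant, then $\K=V$. This happens if $\nu(x)=1$ for some $x$.
\item[(d)] If $\nu(x)\ge2$, then $x$ lies on a mean circle.
\end{itemize}
\end{lemma}

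\begin{proof}
(a) If $\Gamma(F)$ and $\Gamma(F')$ meet, their intersection is $\Gamma(F+F')$. By Lemma-\ref{bott}, it is either a circle, so that the two coincide, or a single point at which the two Hessians have different kernels.

(b) The set $\Gamma(F')$ lies in the tube, and $F'$ is strictly convex on each fibre. So $\Gamma(F')$ projects injectively to $\Gamma(F)$, and hence onto it. Its point on a fibre is the unique minimizer of $F'$ there, and its tangent is the kernel of $\Hess F'$. Both vary continuously with $F'$.

(c), (d) If a constant $a$ lies in $\K$, then $a+\varepsilon f\in\K$ for every $f\in V$ and small $\varepsilon>0$. Hence $\K=V$.

By Lemma-\ref{basic} and Lemma-\ref{global}, $\mathcal H_x$ contains a positive definite form and a form that is not positive semidefinite. By convexity it contains a singular positive semidefinite form. If this form has rank one, then $\nu(x)\ge2$, and $x$ lies on a mean circle by Lemma-\ref{global} and Lemma-\ref{bott}. If it is zero, the same lemmas show that $\K$ contains a constant. Then $\mathcal H_x=E_x$, which contains a positive semidefinite form of rank one whenever $\nu(x)\ge2$.
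\end{proof}

There are three possibilities: $\nu=1$ somewhere, $\nu=2$ everywhere, or $\nu=3$ somewhere. They lead to the three models. The first two use the following lemma.

\begin{lemma}\label{lorentz}
Suppose that $\dim V=4$, or that $\dim V=5$ and $M$ is not a sphere. Put $m=\dim V-2$. Then $V$ carries a symmetric bilinear form of signature $(1,m+1)$ with $\langle L_x,f\rangle=f(x)$. In any orthonormal coordinates with a suitable time orientation, $L_x=(1,\iota(x))/w(x)$. Here $\iota:M\to\mathbb S^m$ is an embedding and $w$ is a positive affine function of $\iota$. In particular,
\begin{equation}\label{chord}
L(x,y)=\frac{1-\iota(x)\cdot\iota(y)}{w(x)\,w(y)} .
\end{equation}
\end{lemma}

\begin{proof}
Since $V$ is finite-dimensional, it contains every $L_x$. On their span $V'$, the rule $\langle L_x,f\rangle=f(x)$ defines a nondegenerate symmetric form, of signature $(p,q)$ say. Each $L_x$ is a nonzero null vector. So $p\ge1$, and $L_x=(\iota_+(x),\iota(x))/w(x)$ with unit vectors $\iota_+\in\R^p$, $\iota\in\R^q$ and $w>0$.

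The mixed second derivative of $L$ on the diagonal is $-2g$. This gives $|d\iota|^2-|d\iota_+|^2=2w^2g$, so $\iota$ immerses $M$ in $\mathbb S^{q-1}$. Hence $q\ge3$, and $q=3$ makes $M$ a covering of $\mathbb S^2$, that is, a sphere. Under either hypothesis we obtain $V'=V$ and $p=1$. Then $\iota_+$ is a constant sign, and Equation-\ref{chord} follows. It shows that $\iota$ is injective. The identity $\langle L_x,1\rangle=1$ shows that $w$ is affine in $\iota$.
\end{proof}

\subsection{The sphere}

Suppose that $\nu(x)=1$ for some $x$. Then $\K=V$. By Lemma-\ref{global} and Lemma-\ref{bott}, a member of $V$ with zero 2-jet at $x$ vanishes identically. So $\dim V=4$. The embedding $\iota:M\to\mathbb S^2$ of Lemma-\ref{lorentz} is a diffeomorphism, and Equation-\ref{chord} is the spherical model.

\subsection{The torus}

Suppose that $\nu=2$ everywhere. Then $E_x$ varies smoothly with $x$ and contains exactly two rays of positive semidefinite forms of rank one. Their kernels are two $g$-orthogonal lines, which we call \emph{characteristic}. Every mean circle is everywhere tangent to a characteristic line.

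Near any point, choose coordinates $(u,v)$ whose coordinate lines are characteristic. Then $E_x$ is spanned by $du^2$ and $dv^2$, so $df(x)=0$ implies $f_{uv}(x)=0$. Consequently there are smooth functions $\alpha,\beta$ with
\begin{equation}\label{wave}
f_{uv}=\alpha f_u+\beta f_v\qquad\text{for all }f\in V .
\end{equation}

\emph{Step-1: every mean circle has an annular neighbourhood fibred by mean circles.}
Let $\Gamma(F)$ be given locally by $u=0$. The space of 2-jets has constant dimension. We can therefore choose $F_s$ continuously in a finite-dimensional subspace of $V$, with $F_0=F$, so that $F_s$ is critical at $(s,0)$ with Hessian a positive multiple of $du^2$.

For small $s$ we have $F_s\in\K$. So $\Gamma(F_s)$ is a mean circle, and it follows the characteristic segment $u=s$. By Lemma-\ref{circles}(b), these circles are distinct sections of a tube and are $C^1$-close to one another. They are disjoint, because two of them could only cross at a right angle. By invariance of domain they fill an annular neighbourhood of $\Gamma(F)$.

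\emph{Step-2: some two mean circles cross.}
Suppose not. By Lemma-\ref{circles}(d) and Step-1, the mean circles are then the fibres of a locally trivial fibration $\pi:M\to\mathbb S^1$. The cone $\K$ contains no constant, since otherwise $\mathcal H_x=E_x$ and two mean circles would pass through every point. Hence $F\mapsto\pi(\Gamma(F))$ is a single-valued map from $\K$ to $\mathbb S^1$. It is continuous for the uniform norm.

The fibres are connected, so there is a loop $\gamma$ in $M$ for which $\pi\circ\gamma$ has degree one. Let $P_t$ have density proportional to $\exp(-L_{\gamma(t)}/\eta)$. For small $\eta>0$, the loop $t\mapsto\pi(\Gamma(F_{P_t}))$ is uniformly close to $\pi\circ\gamma$, so it also has degree one. But it factors through the convex set $\K$, which is a contradiction.

\emph{Step-3: $M$ is a torus and $\dim V=5$.}
Let mean circles $A_0$ and $B_0$ cross at the centre of a small coordinate box. Step-1 gives two annuli, fibred by mean circles $A_s\supset\{u=s\}$ and $B_t\supset\{v=t\}$.

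The characteristic lines define a line field on a double cover of $M$, so $\chi(M)=0$. The curves $A_0$ and $B_0$ are two-sided and cross once, so their union has a neighbourhood that is a torus with one hole. The rest of $M$ has one boundary circle and Euler characteristic 1. Thus $M$ is a torus and $M\setminus(A_0\cup B_0)$ is an open disc. On this disc the characteristic lines form two line fields, and by the Poincar\'e--Hopf theorem neither has a closed integral curve. It follows that every mean circle meets $A_0\cup B_0$.

This gives a \emph{continuation property}. Suppose that a function vanishes on the box and is analytic in the parameter of each mean circle. It then vanishes on all $A_s$ and $B_t$, and so on an arc of every mean circle. By Lemma-\ref{circles}(d) it vanishes on $M$.

Now let $f\in V$ vanish on $A_0\cup B_0$. Integrating Equation-\ref{wave} from the two axes gives
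\[
\sup(|f_u|+|f_v|)\le\tfrac12\sup(|f_u|+|f_v|)
\]
on the box, provided the box is small. So $f$ vanishes on the box, and hence on $M$. The restrictions of $V$ to $A_0$ and to $B_0$ each have dimension 3, and they agree at the crossing point. Hence $\dim V\le5$. Equality holds because $\nu=2$, and each member of $V$ is determined by its 2-jet at any point.

\emph{Step-4: identification of $L$.}
We use the form of signature $(1,4)$ from Lemma-\ref{lorentz}. For a mean circle $\Gamma$, the vectors $L_y$ with $y\in\Gamma$ span a three-dimensional subspace. They run through a complete nondegenerate conic, so they represent every null line of this subspace.

Let $a_s,b_t\in V$ be nonnegative members of $\K$ with zero sets $A_s$ and $B_t$. Let $x$ be the point $(s,t)$ of the box. Both $a_s$ and $b_t$ are orthogonal to the null vector $L_x$, and neither is proportional to it. We may therefore normalize them so that $\langle a_s,a_s\rangle=\langle b_t,b_t\rangle=-1$. Comparing 2-jets at $x$ gives $L_x=c_1a_s+c_2b_t$ with $c_1,c_2>0$. Pairing with $a_s$ and with $b_t$ gives $\langle a_s,b_t\rangle=c_1/c_2=c_2/c_1$. Thus
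\begin{equation}\label{spheres}
\langle a_s,b_t\rangle=1,\qquad L_{(s,t)}\ \text{is a positive multiple of}\ a_s+b_t .
\end{equation}

Let $U_1$ be the span of the differences $a_s-a_{s'}$, and $U_2$ the span of the differences $b_t-b_{t'}$. By Equation-\ref{spheres}, every $b_t$ is orthogonal to $U_1$ and every $a_s$ is orthogonal to $U_2$. In particular $U_1\perp U_2$. Three distinct points of $M$ give independent vectors $L_x$, so both spaces have dimension at least 2.

For every $t$, the space $U_1$ lies in the subspace spanned by $\{L_y:y\in B_t\}$. A nonzero null vector in $U_1$ would therefore represent a point common to all the disjoint circles $B_t$. So $U_1$ is definite, and since its dimension is at least 2 it is negative definite. The same holds for $U_2$. Both must be planes, and we obtain an orthogonal decomposition $V=\R e_0\oplus U_1\oplus U_2$ with $\langle e_0,e_0\rangle=1$.

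The vector $a_s$ has a constant $e_0$-component and no $U_2$-component, so its $U_1$-component has constant positive length. The corresponding statement holds for $b_t$. By Equation-\ref{spheres}, in these coordinates $\iota=(\iota_1,\iota_2)$ maps the box into a product of two circles of radii $r_1,r_2>0$ in $\mathbb S^3$.

On each mean circle, $\iota$ is a ratio of trigonometric polynomials. The continuation property applied to $|\iota_1|^2-r_1^2$ shows that $\iota(M)$ lies in this product. So $\iota$ is a diffeomorphism onto it, and Equation-\ref{chord} is the toroidal model with $\kappa_j=r_j^2$.

\subsection{The projective plane}\label{projective}

Suppose that the open set $\{\nu=3\}$ is nonempty, and let $\Omega$ be one of its components. By a \emph{Veronese surface} we mean the image of $\R P^2$ in $\R P^5$ under a basis of the quadratic forms in three variables.

\emph{Step-1: $V|_\Omega$ has dimension 6.}
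Let $x\in\Omega$. The cone $\mathcal H_x$ is open in the space of all symmetric forms and contains a positive semidefinite form of rank one. So the tangents of the mean circles through $x$ include an open set of directions. If $f\in V$ has zero 2-jet at $x$, it vanishes on all these circles, and hence its cubic Taylor term is zero.

It follows that on $\Omega$ the third derivatives of the members of $V$ are fixed linear functions of their 2-jets, with smooth coefficients. The 2-jet therefore solves a linear differential equation along every path in $\Omega$. Its value at one point determines $f$ on $\Omega$.

\emph{Step-2: a quadratic identity.}
Fix $y\in\Omega$ and a mean circle $\Gamma=\Gamma(F)$ through $y$, with $\min F=0$. Let $x\in\Gamma\cap\Omega$ with $x\neq y$, and choose coordinates at $x$ in which $F=u^2+O(3)$. Choose $f,h\in V$ with $f=uv+O(3)$ and $h=v^2+O(3)$.

For small $\beta$, the function $F+2\beta f+\beta^2h$ lies in $\K$ and equals $(u+\beta v)^2+O(3)$. It is therefore nonnegative, and its zero set is a mean circle $\Gamma_\beta$ through $x$. These circles have different tangents at $x$, so they meet nowhere else. By Lemma-\ref{circles}(b) and invariance of domain, they cover a neighbourhood of $\Gamma\setminus\{x\}$.

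At a point of $\Gamma_\beta$, the polynomial $\beta'\mapsto F+2\beta'f+\beta'^2h$ has a local minimum at $\beta$ with value zero. Its discriminant vanishes, so
\begin{equation}\label{disc}
f^2=Fh\quad\text{near }\Gamma\setminus\{x\}.
\end{equation}
In particular $f=0$ on $\Gamma$. The restriction of $h$ to $\Gamma$ is a positive multiple of $1-\cos(t-t_x)$, where $t_x$ is the parameter of $x$. Differentiating Equation-\ref{disc} twice in the normal direction gives $df\ne0$ on $\Gamma\setminus\{x\}$.

\emph{Step-3: the local form.}
Apply Step-2 at three distinct points $x_1,x_2,x_3$, obtaining pairs $f_i,h_i$. The members of $V|_\Omega$ that vanish on $\Gamma\cap\Omega$ form a three-dimensional space $N$. For $i\ne j$, evaluating differentials at $x_i$ and $x_j$ shows that $F,f_i,f_j$ is a basis of $N$. Hence $f_3=c_0F+c_1f_1+c_2f_2$ with $c_1c_2\ne0$.

The $h_i$ are independent on $\Gamma$, so $F,f_1,f_2,h_1,h_2,h_3$ is a basis of $V|_\Omega$. Near $y$ and off $\Gamma$, Equation-\ref{disc} gives
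\[
[F:f_1:f_2:h_1:h_2:h_3]=[F^2:Ff_1:Ff_2:f_1^2:f_2^2:(c_0F+c_1f_1+c_2f_2)^2].
\]
The entries on the right form a basis of the quadratic forms in $(F,f_1,f_2)$.

Choose $k_1,\dots,k_5\in V$ that, together with $1$, restrict to a basis of $V|_\Omega$. Define $\Phi=[1:k_1:\dots:k_5]$ on $M$. By Lemma-\ref{basic}, $\Phi$ is an immersion on $\Omega$. We have shown that it maps a neighbourhood of each $y\in\Omega$ into a Veronese surface. Two Veronese surfaces that share an open piece coincide, by analyticity. So $\Phi(\Omega)$ lies in a single Veronese surface $\mathcal V$.

\emph{Step-4: identification of $L$.}
Suppose that $z$ is a boundary point of $\Omega$. Smooth functions that agree on $\Omega$ near $z$ have the same jets at $z$. By Lemma-\ref{basic}, $\Phi$ is therefore an immersion at $z$. It also has the same 2-jet at $z$ as its composition with a smooth local retraction onto $\mathcal V$. The affine coordinates on $\mathcal V$, together with $1$, realize every 2-jet. Hence $\nu(z)=3$, which is impossible on the boundary of a component. Thus $\Omega=M$ and $\dim V=6$.

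The functions $L_x\in V$ separate points, so $\Phi$ identifies $M$ with $\R P^2$. Under this identification $V=\{q/w:q\text{ a quadratic form}\}$ for a positive definite quadratic form $w$. So $L(x,y)=B(x,y)/\{w(x)w(y)\}$, where $B$ is symmetric, quadratic in each variable and zero on the diagonal.

Symmetric biquadratic forms make up a space of dimension 21, and restriction to the diagonal maps it onto the 15-dimensional space of quartics. The kernel thus has dimension 6, and it consists of the forms $(x\times y)^{\mathsf T}S(x\times y)$ with $S$ symmetric. Since $L>0$ off the diagonal, $S$ is positive definite. A linear change of coordinates gives $B=|x\times y|^2$, which is the projective model. This completes the proof of Theorem-\ref{main}. \qed

\subsection{Consequences}

\begin{cor}
Let $L$ be a square that is not a model square, for example any square on the Klein bottle or on a surface of negative Euler characteristic. Then there is a smooth positive density under which either $\limsup\sqrt n\,E r_n=\infty$, or $\liminf\mathbb P(T_n\ge c\sqrt n)>0$ for some $c>0$.
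\end{cor}

\begin{proof}
The classification used only (R2) and the conclusion of Lemma-\ref{global}. If that conclusion fails, Equation-\ref{false} holds.
\end{proof}

\begin{cor}\label{unique}
Two regular squares with the same metric are equal. In particular, the squared chord in $\R^3$ is the only regular square whose metric is that of the curved torus, and likewise for the round sphere.
\end{cor}

\begin{proof}
Write both squares in the form of Equation-\ref{model}. The change of coordinates between the two representations is conformal for the metrics of the two losses $L_0$. On $\mathbb S^2$ it is a M\"obius transformation. On $\R P^2$ it is an isometry. On $\mathbb T^2$ it lifts to a similarity between rectangular lattices, which preserves the pair of axes.

In each case it changes $L_0$ only by a factor of the form $\omega(x)\omega(y)$ with $\omega>0$. So the two squares differ by a factor of this form, and equality of their metrics forces the factor to be 1. The last claim follows from Section-\ref{curved}.
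\end{proof}

\begin{rmk}\label{both}
Neither condition in the definition of regularity can be dropped. For the squared chord on a prolate spheroid, $\Gamma(F_P)$ is the set of points nearest to $EX\in\R^3$. This is a point or a parallel, so (R1) holds.

On $\mathbb T^2$, take $L=\psi(\phi-\phi')+\psi(\theta-\theta')$ with $\psi(t)=2-\cos2t-\cos3t$. Then $F_P$ is a constant plus two functions of one angle each, with frequencies 2 and 3. If such a function has a degenerate minimum at $0$, its first three derivatives vanish there, so it equals $s(9\cos2t-4\cos3t)$. For $s>0$ its value at $0$ exceeds its average, and for $s<0$ it exceeds its value at $\pi$. So $s=0$. Hence $F_P$ grows quadratically away from $\Gamma(F_P)$, and (R2) holds.

In these examples $\dim V$ is 5 and 9 respectively, so neither is a model square.
\end{rmk}

\section{Invariant squares on tori and spheres of any dimension}\label{anydim}

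The geodesic square and the area-based square have corners at antipodal points, so Theorem-\ref{main} does not apply to them. With invariance and monotonicity we can drop smoothness, the restriction to surfaces and (R1).

In this section $L$ is Lipschitz and vanishes exactly on the diagonal. On $\mathbb S^m$ it is a nondecreasing function of the angle between $x$ and $y$. On $\mathbb T^m$ it is a function of the circular distances $|x_j-y_j|\in[0,\pi]$, nondecreasing in each.

\begin{thm}\label{invariant}
Suppose that $L$ is not of the form $\kappa(1-x\cdot y)$ on $\mathbb S^m$, or $\sum_j\kappa_j\{1-\cos(x_j-y_j)\}$ on $\mathbb T^m$. Then there is a positive analytic density, arbitrarily close to the uniform density, that has a unique mean $\mu$ and satisfies
\[
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P\big(\text{some sample mean is within }\eta\,n^{-1/6}\text{ of }\mu\big)=0 .
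\]
\end{thm}

\begin{proof}
Integration against $L$ multiplies each spherical or Fourier harmonic by a scalar. Monotonicity makes the scalars of the first harmonics nonzero. By hypothesis, the scalar of some higher harmonic is also nonzero. From these harmonics we construct a function $f\ge0$ with a single zero $\mu$, such that $f(\exp_\mu\delta v)=O(\delta^4)$ for some $v\ne0$.

On $\mathbb S^m$, let the higher harmonic have degree $k\ge2$, and let $p_k$ be its zonal polynomial with $p_k(1)=1$. The derivative $p_k'$ is a positive multiple of a nonconstant Gegenbauer polynomial, so $p_k'\le p_k'(1)$ on $[-1,1]$. We can take
\[
f(y)=\int_{\mu\cdot y}^1\{p_k'(1)-p_k'(s)\}\,ds .
\]
On $\mathbb T^m$, let the higher harmonic have frequency $k$, with $|k|_1\ge2$. Take $\mu=0$ and
\[
f(y)=|k|_1\sum_j|k_j|(1-\cos y_j)-(1-\cos k\cdot y)+\sum_{j:\,k_j=0}(1-\cos y_j).
\]
The bound $|\sin(k\cdot y/2)|\le\sum_j|k_j||\sin(y_j/2)|$ and the Cauchy--Schwarz inequality give $f\ge0$. Equality in the second step requires the numbers $|\sin(y_j/2)|$ with $k_j\ne0$ to coincide, and the first bound is then strict unless they vanish. So $0$ is the only zero. The quadratic term vanishes in the direction $v_j=\operatorname{sign}k_j$.

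There is a finite sum $h$ of nonconstant harmonics such that the density $1+\varepsilon h$ gives $F_P=\text{constant}+\varepsilon f$. For small $\varepsilon>0$ this density is positive, and its unique mean is $\mu$.

The maximal inequality for Lipschitz parametric classes (van der Vaart, 1998, proof of Corollary 5.53) gives
\[
E\sup_{d(y,\mu)\le\delta}|G_n(y)-G_n(\mu)|\le C\delta ,
\]
where $d$ is now the usual geodesic distance. On the ball of radius $\eta^2n^{-1/6}$ about $\mu$, we therefore have $\widehat F_n-\widehat F_n(\mu)\ge-n^{-2/3}\eta^2Y_n$, where $Y_n\ge0$ and $EY_n\le C$.

The derivative $\partial_vL_X(\mu)$ exists almost surely, is bounded and has mean zero. It is not almost surely zero, because $L$ is invariant and positive off the diagonal. By dominated convergence, for $\delta=\eta n^{-1/6}$,
\[
\{G_n(\exp_\mu(\pm\delta v))-G_n(\mu)\}/\delta=\pm Z_n+o_P(1),
\]
where $Z_n$ has a nondegenerate normal limit. Hence
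\[
\min\widehat F_n-\widehat F_n(\mu)\le n^{-2/3}\{C\eta^4-\eta|Z_n|+o_P(1)\}.
\]
A sample mean in the ball thus forces $|Z_n|\le C\eta^3+\eta Y_n+o_P(1)$. The upper limit of the probability of this event tends to zero with $\eta$.
\end{proof}

\begin{rmk}
For $|\theta|\le\pi$, the toroidal square of Biswas et al.\ (2024) equals
\[
A(\theta)=|\theta|\,\{|\theta|+(r/R)\sin|\theta|\}/(4\pi^2).
\]
The trace of their dispersion matrix about a centre $y$ is $F_P(y)$ for $L=A(\phi-\phi')+A(\theta-\theta')$. They centre at the classical mean direction. Theorem-\ref{invariant} shows that the centre which minimizes their variance can be smeary, for every ratio $r/R$.
\end{rmk}

\section{Conclusion}\label{conclusion}

Connected sets of means and the parametric rate determine the smooth squares on a closed surface up to a change of coordinates and finitely many parameters. They exclude every surface except the sphere, the torus and the projective plane. A variance that respects the geometry of the curved torus and meets both requirements exists, is unique, and is given by the squared chord. It has an exact variance decomposition and supports a changepoint test that is valid for every distribution. In higher dimensions we have proved rigidity only for invariant monotone squares on spheres and tori. Whether every regular square on a closed manifold of dimension at least three spans a finite-dimensional space remains open.

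\end{document}
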